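# Sparsification Can Make Decentralized Optimization on Directed Graphs Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the surplus-based method of Chen, Hashemi and Vikalo for decentralized convex optimization on directed networks, in which agents transmit $k$ randomly chosen entries of their $d$-dimensional messages. We ask whether withholding entries can reduce the number of rounds, and show that it can do so exponentially. On an explicit network with $n$ nodes, full communication needs $2^{\Omega(n)}$ rounds for all gains and stepsizes at most one. For every $k<d$, a suitable gain makes $\mathrm{poly}(n,d)$ rounds suffice with high probability. More generally, on fixed networks and networks with independent random links, we determine the typical convergence time for small gains up to a constant factor in the exponent. It is governed by the *relay diameter*, the number of forward and backward random walks needed to connect any two nodes. The expected error shows no such speedup.

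## 1 Introduction

In decentralized optimization, $n$ agents exchange messages in order to solve
$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}$$
where only agent $i$ knows $f_i$. On a directed network, averaging with neighbors does not preserve the sum of the states. The surplus method of Cai and Ishii [2] records the lost amount in a second variable, which is fed back with a gain $\epsilon$. Adding subgradient steps gives D-DGD [3]. Chen, Hashemi and Vikalo [1] sparsify both variables and re-normalize the weights coordinate by coordinate. In their experiments the convergence rate is proportional to the fraction of entries sent.

Existing analyses treat compression as an error to be controlled [1, 4, 5, 6]. Methods that combine row- and column-stochastic weights also have a bottleneck unrelated to compression. Their effective gain is proportional to the inner product $\kappa$ of two Perron vectors, which can be exponentially small even when the network mixes quickly. This factor appears for surplus consensus [2], compressed Push-Pull [5], and stochastic Push-Pull on fixed and periodic networks [7, 8]. The explicit guarantees in [1, 2] also require $\epsilon<(20+8n)^{-n}$.

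Multiplicative noise is known to make typical trajectories decay faster than their mean [11, 12]. For ordinary randomized averaging on large networks, concentration results indicate that the mean-square rate is the relevant one [9], although fading links combined with delays and noise can produce heavy tails [10]. Moreau [13] observed that extra links can destroy consensus in a time-dependent network. These works do not show that compression accelerates a method.

In this paper we prove that sparsification can remove the dependence on $\kappa$. The noise it creates is passed along the network by alternating forward and backward walks, and it shrinks the slow mode on typical trajectories. We give upper and lower bounds in terms of the number of walks needed, valid for polynomially small gains. To our knowledge, they yield the first exponential advantage in rounds of a compressed decentralized method over its uncompressed version.

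## 2 Problem Setting

Let $\mathcal G$ be a strongly connected directed graph on $n\ge2$ nodes. At each time, each edge $j\to i$ is active independently with probability $p_{ij}\ge p_0>0$. The case $p_0=1$ is a fixed network. The active in- and out-neighborhoods $\mathcal N^t_{in,i}$ and $\mathcal N^t_{out,i}$ include $i$ itself.

Node $i$ holds a state $\mathbf x_i^t$ and a surplus $\mathbf y_i^t$ in $\mathbb R^d$. It transmits $k\ge1$ uniformly chosen entries of each, and all these choices are independent. Put $q=k/d$. For a given coordinate, let $\xi_j^t$ and $\eta_j^t$ indicate that node $j$ sends that entry of its state and of its surplus. These *masks* are independent Bernoulli($q$) variables.

Re-normalizing the uniform weights of [1] gives two matrices for each coordinate:

- Row $i$ of $A_t$ is the uniform distribution on $\{i\}\cup\{j\in\mathcal N^t_{in,i}:\xi_j^t=1\}$.
- Column $j$ of $B_t$ is the uniform distribution on $\mathcal N^t_{out,j}$ if $\eta_j^t=1$, and the unit vector $e_j$ otherwise.

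The formula for $B_t$ printed in [1] is indexed by the receivers' masks. We use the sender's mask, because a node must keep an entry that it does not transmit if the total is to be conserved.

## 3 Sparsified Surplus-Based Optimization

Let $x^t,y^t,g^t\in\mathbb R^n$ collect one coordinate of the states, the surpluses and the subgradients $\mathbf g_i^t\in\partial f_i(\mathbf x_i^t)$. Algorithm 1 of [1] with window length $\mathcal B=1$ is
$$x^{t+1}=A_tx^t+\epsilon y^t-\alpha_tg^t,\qquad y^{t+1}=(I-A_t)x^t+(B_t-\epsilon I)y^t,\tag{2}$$
with $y^0=0$. For $q=1$ on a fixed network this is D-DGD. For $\alpha_t=0$ it is an average consensus scheme.

Put $A=\mathbb EA_t$ and $B=\mathbb EB_t$. The rows of $A$ define the *backward walk*, which moves against the edges. The columns of $B$ define the *forward walk*. Let $\pi$ and $v$ be their stationary distributions, so that $\pi^TA=\pi^T$ and $Bv=v$, and let
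$$\kappa=\pi^Tv.$$
Write $\mathrm{erg}(\cdot)$ for the largest total variation distance between two rows of a row-stochastic matrix, or two columns of a column-stochastic one. This coefficient is submultiplicative. The mixing time $\tau$ is the least $t$ with $\mathrm{erg}(A^t)\le1/2$ and $\mathrm{erg}(B^t)\le1/2$.

**Definition 1.** Let $K_{ij}=\sup_{t\ge0}\max\{[A^t]_{ij},[B^t]_{ij}\}$. The *relay graph* has an arc $j\Rightarrow i$ whenever $K_{ij}\ge\sqrt\epsilon$. Its directed distance is $\mathrm{dist}(j,i)$, and its diameter $R$ is the *relay diameter*.

Thus $j\Rightarrow i$ if the forward walk from $j$ has a fair chance of reaching $i$, or the backward walk from $i$ has a fair chance of reaching $j$.

### 3.1 Convergence Analysis

We measure progress by
$$\mathrm{Err}(T)=\frac1T\sum_{t<T}\max_i\big(f(\mathbf x_i^t)-f^*\big),$$
so that $\mathrm{Err}(1)$ is the initial error.

**Assumption 1.**

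1. Some entries are withheld: $q<1$.
2. The gain satisfies $0<\epsilon\le N^{-C_0}$, where $N=\max\{n,\tau,1/p_0,1/q,1/(1-q)\}$ and $C_0$ is a sufficiently large absolute constant.
3. Each $f_i$ is convex, the entries of its subgradients are at most $D$ in absolute value, and $f$ has a minimizer $\mathbf x^*$.

We do not assume, as [1] does, that the sparsified graphs are jointly connected in every window. With independent masks that condition almost surely fails.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and*
$$\Lambda=\min\{\epsilon^{-4R-4},\ \epsilon^{-2}\kappa^{-1}\}.$$

*(a) Let $\alpha_t=0$, and let $\bar x$ be the average of $x^0$. With probability at least $1-\delta$, for all $t$,*
$$\|x^t-\bar x\mathbf 1\|_\infty\le(\Lambda/\delta)^2e^{-t/\Lambda}\,\|x^0-\bar x\mathbf 1\|_\infty.$$

*(b) Let $\alpha_t=1/\sqrt{t+1}$, and let all nodes start at $\mathbf x_0$. There is an absolute constant $C$ such that for each $T$, with probability at least $1-\delta$,*
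$$\mathrm{Err}(T)\le\frac1{\sqrt T}\Big(\frac12\|\mathbf x_0-\mathbf x^*\|_2^2+\frac{CdD^2\Lambda}{\delta}\ln^2\frac{dT\Lambda}{\delta}\Big).$$

For the lower bounds we use the *test problem at node $u$*. Here $f_u(\mathbf x)=\|\mathbf x-\mathbf 1\|_1$, the other $f_i$ vanish, and all nodes start at zero.

**Theorem 2.** *Let the stepsizes $\alpha_t\in[0,1]$ be arbitrary.*

*(a) Let $q\in(0,1]$ and $\epsilon\in(0,1]$ be arbitrary, and let $u$ maximize $v_u$. On the test problem at $u$,*
$$\mathbb E\,\mathrm{Err}(T)\ge\tfrac18\mathrm{Err}(1)\qquad\text{whenever}\quad 2\tau\lceil\log_2(4n\tau)\rceil\le T\le(2n\kappa)^{-1/2}.$$

*(b) Suppose Assumption 1 holds. There is a node $u$ such that, on the test problem at $u$,*
$$\Pr\big[\mathrm{Err}(T)\ge\tfrac12\mathrm{Err}(1)\big]\ge\tfrac78\qquad\text{whenever}\quad T\le\tfrac14\epsilon^{-(R-1)/5}.$$

With full communication on a fixed network the iterates are deterministic, so Theorem 2(a) forces about $\kappa^{-1/2}$ rounds. With sparsification, the typical number of rounds on the test problems is at most $\epsilon^{-O(R)}$ and in the worst case at least $\frac14\epsilon^{-(R-1)/5}$, however small $\kappa$ is. In particular, when $1/\epsilon$ is polynomial in $n$ and Assumption 1 holds, *the sparsified method converges in polynomial time if and only if $R$ is bounded.*

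**Remark.** Theorem 2(a) also applies when $q<1$. When $R$ is bounded and $\kappa$ is exponentially small, the expected error is therefore carried by rare, very large excursions. No bound on the expected error could reveal the speedup.

## 4 Two Examples

**An exponential speedup.** Let $n=2r+1$ with $r\ge10$. The *bow tie* is the fixed network with nodes $0,\dots,2r$ and edges
$$j\to j+1\ \ (0\le j<2r),\qquad j\to0\ \ (1\le j\le r),\qquad 2r\to j\ \ (r\le j<2r).$$
Each half is a path with return edges, a standard source of skewed Perron vectors. The forward walk stays near $0$ and the backward walk stays near $2r$, so $\kappa$ is exponentially small. From the middle node, however, the backward walk easily reaches $0$ and the forward walk easily reaches $2r$.

**Corollary 1.** *On the bow tie, $\kappa\le4r2^{-r}$ and $\tau=O(n^2/q^2)$. Under Assumption 1, $R\le4$. Consequently:*

*(a) If $k=d$, there is a test problem on which $\mathrm{Err}(T)\ge\mathrm{Err}(1)/8$ for all gains and stepsizes at most one and all $Cn^2\ln n\le T\le2^{r/2}/(2n)$.*

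*(b) If $1\le k\le d-1$ and $\epsilon=N^{-C_0}$, then Theorem 1 holds with $\Lambda=\mathrm{poly}(n,d)$.*

Withholding a single entry of each message is thus enough. This compares two versions of the surplus method. Push-sum, which divides by an auxiliary weight, depends only logarithmically on the skewness of the Perron vector [14] and is already polynomial here.

**A network that remains slow.** Take the path $0\to1\to\dots\to n-1$ and add all edges into $0$ and all edges out of $n-1$. Then $\tau=O(n/q)$, but $R=\Omega(n/\ln(1/\epsilon))$ (Appendix F). By Theorem 2(b), the sparsified method needs $e^{\Omega(n)}$ rounds for polynomially small gains satisfying Assumption 1. Fast mixing alone does not produce the speedup.

## 5 Conclusion

Random sparsification changes which property of a directed network limits the surplus method. The relay diameter takes the place of the overlap of the Perron vectors, and this can save an exponential number of rounds. Our exponents are large and have not been optimized, so the separation is asymptotic. It remains open to find the exact exponent, and to treat windows $\mathcal B>1$ or a mask shared by the state and the surplus.

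# Appendices

## A Elaborating on Assumption 1

Throughout, $P$ denotes a quantity $(N\ln(1/\epsilon))^c$, where the absolute constant $c$ may change between occurrences. Finitely many values of $c$ are used, and none depends on $C_0$. We choose $C_0$ so large that every such $P$ is at most $\epsilon^{-1/100}$. The usual norms on vectors and matrices differ by factors of at most $P$, so we do not specify the norm in terms such as $O(P\epsilon)$.

If $i=j$ or $j\to i$ is an edge, then $A_{ij},B_{ij}\ge qp_0/n\ge N^{-3}$. All other entries vanish. Hence every edge is a relay arc, $R\le n-1$, and
$$\kappa\ge\min_jv_j\ge n^{-1}N^{-3(n-1)}\ge\epsilon^n.\tag{3}$$

Write $A_{t:s}=A_t\cdots A_s$, with empty products equal to $I$, and likewise $B_{t:s}$. Let $\mathcal F_t$ be generated by the links and masks before time $t$. When $\alpha_t=0$, recursion (2) gives
$$x^t=A_{t-1:s}x^s+\epsilon\sum_{r=s}^{t-1}A_{t-1:r+1}y^r,\qquad y^{t+1}=B_ty^t-(x^{t+1}-x^t).\tag{4}$$
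Since $\eta_j^t$ affects only column $j$ of $B_t$, we also have
$$\mathbb E[(\eta_j^t-q)x^{t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[(\eta_j^t-q)y^{t+1}\mid\mathcal F_t]=(1-q)\,y_j^t\,(B-I)e_j.\tag{5}$$

**Lemma 1.** *There is an integer $H\le P$ such that, for $t\ge H$, each of $\mathbb E\,\mathrm{erg}(A_{t-1:0})$, $\mathbb E\,\mathrm{erg}(B_{t-1:0})$, $\mathrm{erg}(A^t)$ and $\mathrm{erg}(B^t)$ is at most $\epsilon^{10n}$.*

*Proof.* Given the random matrices, run two walkers independently until they meet, and together afterwards. For $A_{t-1:0}$ they use the matrices in reverse time order. The expected distance between two rows, or two columns, is at most the probability that the walkers have not met. After averaging over the matrices, the pair is a Markov chain.

Two independent copies of either mean walk are at the same node at time $\tau$ with probability at least $1/(4n)$. Indeed, their laws $\mu,\mu'$ satisfy $\sum_l\mu_l\mu'_l\ge\frac1n(\sum_l\min\{\mu_l,\mu_l'\})^2$. Distinct columns of $B_t$ are independent, so the forward walkers meet within $\tau$ steps with at least this probability.

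Two rows of $A_t$ are independent unless the in-neighborhoods in $\mathcal G$ of the two nodes, including the nodes themselves, intersect. So the backward walkers reach such a pair within $\tau$ steps with probability at least $1/(4n)$. They then meet in one step with probability at least $qp_0^2/n^2$.

Both expectations are therefore at most $n^2(1-N^{-6}/4)^{\lfloor t/(\tau+1)\rfloor}$. The bounds for $A^t$ and $B^t$ follow from the convexity of $\mathrm{erg}$. ∎

For $t>H$, the entry $[B^t]_{ij}$ is an average of the entries $[B^H]_{il}$, and $[A^t]_{ij}$ is an average of the entries $[A^H]_{lj}$. Thus
$$K_{ij}\le\max_{t\le H}\max\{[A^t]_{ij},[B^t]_{ij}\}+\epsilon^{10n}.\tag{6}$$

**Lemma 2.** *With $\beta=\epsilon^{2/5}$, we have $K_{ij}\le\beta^{\mathrm{dist}(j,i)-1}$ for all $i,j$.*

*Proof.* We may assume $r=\mathrm{dist}(j,i)\ge2$. Divide the forward walk from $j$ into stages. A stage that starts at $l$ ends when the walk leaves
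$$\{l':\ \sup_t[B^t]_{l'l}\ge N^3\sqrt\epsilon\},$$
and the next stage starts at the exit node. Every transition has probability at least $N^{-3}$. So $l\Rightarrow l'$ for every node $l'$ of the stage, including the exit node. To reach $i$, the walk must therefore complete at least $r-1$ stages.

By a union bound, a stage ends within $H$ steps with probability at most $HnN^3\sqrt\epsilon\le\beta/2$. The strong Markov property gives $[B^t]_{ij}\le(\beta/2)^{r-1}$ for $t\le H$. The same argument applies to the backward walk from $i$. Now use (6). ∎

## B Lemma 3 and its proof

The next lemma shows that surplus at one node creates fluctuations at every node one relay arc away. Write $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$.

**Lemma 3.** *There is an integer $H'\le P$ with the following property. Let $\alpha_t=0$ and let $(x^0,y^0)$ be any deterministic vector. If $j\Rightarrow i$, then for every $t$ there is $s\in[t,t+H']$ with $\|y_i^s\|_{L^2}\ge\epsilon^2\|y_j^t\|_{L^2}$.*

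*Proof.* Say that $j$ *excites* $i$ with strength $a$ if for every $t$ there is $s\in[t,t+P]$ with $\|y_i^s\|_{L^2}\ge a\|y_j^t\|_{L^2}$. Each node excites itself with strength $1$. Strengths multiply along chains of bounded length.

**Step 1: the response to one mask.** Let
$$\bar M=\begin{bmatrix}A&0\\I-A&B\end{bmatrix},\quad F=\begin{bmatrix}0&I\\0&-I\end{bmatrix},\quad M=\bar M+\epsilon F,\quad\Gamma_s=\begin{bmatrix}0&I\end{bmatrix}M^s\begin{bmatrix}0\\B-I\end{bmatrix}.$$
By (5) and independence over time,
$$\mathbb E[(\eta_j^t-q)\,y_i^{t+1+s}\mid\mathcal F_t]=(1-q)[\Gamma_s]_{ij}\,y_j^t.$$
The conditional Cauchy–Schwarz inequality shows that, for $s\le P$, node $j$ excites $i$ with strength $\sqrt{1-q}\,|[\Gamma_s]_{ij}|$.

Put $\zeta_0=1+1/(2H)$. The block triangular form gives $\|\bar M^s\|\le P(1+s)$, so $\sum_s\zeta_0^{-s}\|\bar M^s\|\le P$. Induction in $M^s=\bar M^s+\epsilon\sum_{r<s}\bar M^{s-1-r}FM^r$ now gives
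$$\|M^s\|\le P\zeta_0^s\ \ \text{for all }s,\qquad\Gamma_s=B^s(B-I)+O(P\epsilon)\ \ \text{for }s\le H.\tag{7}$$

**Step 2: forward walks.** Suppose $b=[B^s]_{ij}\ge\epsilon^{3/4}$ with $s\le H$ and $i\ne j$. By (7),
$$\sum_{r<s}[\Gamma_r]_{ij}=b+O(P\epsilon)\ge b/2.$$
So $j$ excites $i$ with strength $b/P$. In particular, every edge has strength $1/P$.

**Step 3: backward walks.** Suppose $[A^s]_{ij}\ge\sqrt\epsilon/2$ with $s\le H$ and $i\ne j$. Let $c=\sum_lA_{lj}$, and choose $\zeta\in\{1+1/H,\,1+2/H\}$ with $|\zeta-c|\ge1/(2H)$. The matrix
$$X=(\zeta-1)(\zeta I-A)^{-1}=(\zeta-1)\sum_{r\ge0}\zeta^{-r-1}A^r$$
is row-stochastic. Its $i$th row $\rho^T$ satisfies $\rho_j\ge\sqrt\epsilon/P$. Since $i\ne j$, we have $\rho^T(\zeta I-A)e_j=0$, that is,
$$(\zeta-c)\rho_j=\sum_lA_{lj}(\rho_l-\rho_j).$$
Hence some edge $j\to j'$ has $|\rho_{j'}-\rho_j|\ge\sqrt\epsilon/P$. By Lemma 1,
$$\rho_{j'}-\rho_j=-\sum_{r<H}\rho^T(B-I)B^r(e_{j'}-e_j)+O(\epsilon).$$
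So there are a node $l$, a node $j''\in\{j,j'\}$ and $r<H$ such that
$$a=\big|[X(B-I)]_{il}\big|\quad\text{and}\quad b=[B^r]_{lj''}\quad\text{satisfy}\quad ab\ge\sqrt\epsilon/P.$$
Both $a$ and $b$ are at most $1$, so both are at least $\epsilon^{3/4}$. By Step 2, $j$ excites $l$ with strength $b/P$.

We claim that $l$ excites $i$ with strength $\epsilon a/P$. This follows from Step 2 if $\mathcal G$ has a path of at most two edges from $l$ to $i$, so assume there is none. Let $U=\zeta I-B$ and $\hat\Gamma=\sum_s\zeta^{-s-1}\Gamma_s$, which converges by (7).

The matrix $\hat\Gamma$ is the lower block of $(\zeta I-M)^{-1}[0;\,B-I]$. Eliminating the upper block gives $(U+\epsilon X)\hat\Gamma=B-I$. Since $\|U^{-1}\|\le P$ and $U$ commutes with $B$,
$$U\hat\Gamma U=(B-I)U-\epsilon X(B-I)+O(P\epsilon^2).$$
The $(i,l)$ entry of $(B-I)U$ vanishes, because there is no short path. Thus $|[U\hat\Gamma U]_{il}|\ge\epsilon a/2$. So $|\hat\Gamma_{i'l'}|\ge\epsilon a/P$ for some $i',l'$ with $U_{ii'}\ne0$ and $U_{l'l}\ne0$.

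By (7) and $\zeta_0/\zeta\le1-1/(4H)$, the series for $\hat\Gamma$ can be cut after $P$ terms with error at most $\epsilon^3$. Hence $|[\Gamma_s]_{i'l'}|\ge\epsilon a/P$ for some $s\le P$. Each of the pairs $(l,l')$ and $(i',i)$ is an edge or a repeated node, so the chain $l,l',i',i$ proves the claim.

Altogether, $j$ excites $i$ with strength $\epsilon ab/P\ge\epsilon^{3/2}/P\ge\epsilon^2$. By (6), every relay arc between distinct nodes is covered by Step 2 or Step 3. ∎

## C Lemma 4 and its proof

We isolate the slow mode with a Poisson-equation corrector. A corrector of this kind is used for Push-Pull in [8]. Let
$$h^T=\epsilon\sum_{r\ge0}(\pi^TB^r-\kappa\mathbf 1^T),\qquad S(x,y)=\pi^Tx+h^T(x+y).$$
Since $|\pi^TB^re_j-\kappa|\le2^{-\lfloor r/\tau\rfloor}$, we have $\|h\|_\infty\le2\epsilon\tau$. Telescoping gives $h^T(B-I)=-\epsilon(\pi^T-\kappa\mathbf 1^T)$.

Let $\alpha_t=0$, $z^t=(x^t,y^t)$ and $S_t=S(z^t)$. From (4) and (5),
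$$\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]=\epsilon\kappa\,\mathbf 1^Ty^t,\tag{8}$$
$$\mathbb E[(\eta_j^t-q)(S_{t+1}-S_t)\mid\mathcal F_t]=-(1-q)\,\epsilon\,(\pi_j-\kappa)\,y_j^t.\tag{9}$$

The subspace $\mathcal Z=\{\mathbf 1^Tx+\mathbf 1^Ty=0\}$ is invariant. With $\mathrm{osc}(x)=\max_ix_i-\min_ix_i$, define
$$V(x,y)=\max\Big\{|S(x,y)|,\ 10\,\mathrm{osc}(x),\ \frac{\|y\|_1}{4n}\Big\}.$$
The bound on $h$ gives $\|x\|_\infty\le1.2\,V(x,y)$ and $V(x,0)\le20\|x\|_\infty$. Put
$$L=2\max\{H,nH'\},\qquad\gamma=\max\{\epsilon^{4R+3},\epsilon\kappa\}=\frac1{\epsilon\Lambda}.$$

**Lemma 4.** *For deterministic $z^0\in\mathcal Z$, $p\in[1/2,1]$ and $t\ge0$,*
$$\mathbb EV(z^t)^p\le P\,e^{-(1-p)\gamma t/L}\,V(z^0)^p.$$

*Proof.* Normalize $V(z^0)=1$. By the Markov property, it suffices to show that $V(z^t)\le P$ for $t\le L$ and
$$\mathbb EV(z^L)^p\le1-(1-p)\gamma.\tag{10}$$

**Bounds on every trajectory.** Induction in (4) gives, for $t\le L$,
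$$\|x^t\|_\infty\le2,\qquad\|y^t\|_1\le4n(t+1),\qquad x^t=A_{t-1:0}x^0+O(P\epsilon).$$
So $V(z^t)\le P$. Moreover, $S_t$ and all $x_i^t$ lie within $P\epsilon$ of the interval $[\min_i x_i^0,\max_i x_i^0]$, which has length at most $0.1$. Thus
$$|S_t-S_0|\le0.11,\qquad|x_i^t-S_0|\le0.11\qquad(t\le L).\tag{11}$$

**Good blocks.** Call the block $[0,L]$ *good* if $\mathrm{erg}(A_{L/2-1:0})\le\epsilon$ and $\mathrm{erg}(B_{L-1:L/2})\le\epsilon$. By Lemma 1, Markov's inequality and (3), the other outcomes contribute at most $P\epsilon^{10n-1}\le\epsilon\kappa/10$ to the left side of (10).

On a good block, all $x^t$ with $L/2\le t\le L$ are within $P\epsilon$ of one constant vector. Hence $\mathrm{osc}(x^L)\le P\epsilon$, and (4) gives $y^L=B_{L-1:L/2}\,y^{L/2}+O(P\epsilon)$. The columns of this product agree up to $\epsilon$, so
$$\|y^L\|_1\le|\mathbf 1^Ty^{L/2}|+P\epsilon=|\mathbf 1^Tx^{L/2}|+P\epsilon\le2n.$$
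Therefore $V(z^L)\le\max\{|S_L|,1/2\}$. If $|S_0|\le0.8$, this is at most $0.91$, and (10) follows.

**The slow mode.** By symmetry it remains to treat $S_0>0.8$. By (11), $S_t\in[0.69,1.11]$ and $\mathbf 1^Ty^t=-\mathbf 1^Tx^t\le-0.69n$ for $t\le L$. On this interval, $pS_t^{p-1}\ge0.47$, and Taylor's formula gives
$$S_{t+1}^p\le S_t^p+pS_t^{p-1}(S_{t+1}-S_t)-\tfrac15(1-p)(S_{t+1}-S_t)^2.$$
Take expectations using (8), sum over $t$, and add the contribution of the blocks that are not good. This gives
$$\mathbb EV(z^L)^p\le1-\frac{\epsilon\kappa}2-\frac{1-p}5\sum_{t<L}\mathbb E(S_{t+1}-S_t)^2.\tag{12}$$
If $\gamma=\epsilon\kappa$, then (10) follows.

Otherwise $\kappa\le\epsilon\le1/(2n)$, so a node $w$ maximizing $\pi_w$ has $\pi_w-\kappa\ge1/(2n)$. Some node $j$ has $|y_j^0|\ge0.69$. Applying Lemma 3 along a shortest relay path from $j$ to $w$, we find $t<L$ with $\|y_w^t\|_{L^2}\ge0.69\,\epsilon^{2R}$. By (9) and the Cauchy–Schwarz inequality,
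$$\mathbb E(S_{t+1}-S_t)^2\ge\epsilon^{4R+2}/P\ge5\epsilon^{4R+3}.$$
Inserting this in (12) proves (10). ∎

## D Proof of Theorem 1

**Part (a).** The vector $(\mathbf 1,0)$ is fixed by the recursion, so we may assume $\bar x=0$ and $\|x^0\|_\infty=1$. Lemma 4 with $p=1/2$, together with $\epsilon\le1/(2L)$, gives
$$\mathbb E\sum_te^{t/(2\Lambda)}\|x^t\|_\infty^{1/2}\le P\sum_te^{-\gamma t/(4L)}\le\Lambda.$$
Markov's inequality completes the proof.

**Part (b).** For $p\in[1/2,1)$, Lemma 4 and the subadditivity of $a\mapsto a^p$ show that the recursion without subgradients, started at $(x^0,0)\in\mathcal Z$, satisfies
$$\mathbb E\Big(\sum_t\|x^t\|_\infty\Big)^p\le\frac{\Lambda}{1-p}\|x^0\|_\infty^p.\tag{13}$$

Return to (2). Let $\bar{\mathbf z}^t=\frac1n\sum_i(\mathbf x_i^t+\mathbf y_i^t)$ and $\sigma_t=\sum_{m=1}^d\max_i|x_{im}^t-\bar z_m^t|$. Then $\bar{\mathbf z}^{t+1}=\bar{\mathbf z}^t-\frac{\alpha_t}n\sum_i\mathbf g_i^t$. As in the standard argument [15], convexity gives
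$$\langle\mathbf g_i^t,\bar{\mathbf z}^t-\mathbf x^*\rangle\ge f_i(\bar{\mathbf z}^t)-f_i(\mathbf x^*)-2D\sigma_t,\qquad f(\mathbf x_i^t)\le f(\bar{\mathbf z}^t)+D\sigma_t.$$
Expand $\|\bar{\mathbf z}^{t+1}-\mathbf x^*\|_2^2$, sum over $t<T$, and use $\alpha_t\ge1/\sqrt T$. We obtain
$$\sqrt T\,\mathrm{Err}(T)\le\tfrac12\|\mathbf x_0-\mathbf x^*\|_2^2+\tfrac12dD^2(1+\ln T)+3D\sum_{t<T}\alpha_t\sigma_t.\tag{14}$$

In coordinate $m$, the deviation $(x^t-\bar z^t_m\mathbf 1,\,y^t)$ starts at zero. At step $s$ it receives an input in $\mathcal Z$ with zero surplus and entries at most $2D\alpha_s$ in absolute value. This input is independent of the later matrices that propagate it. Let $2D\alpha_sZ_{m,s}$ be the sum over time of the $\ell_\infty$ norms of the resulting state vectors. By (13), $\mathbb EZ_{m,s}^p\le\Lambda/(1-p)$. Since the stepsizes decrease,
$$\sum_{t<T}\alpha_t\sigma_t\le2DZ,\qquad\text{where}\quad Z=\sum_{m=1}^d\sum_{s<T}\frac{Z_{m,s}}{s+1}.$$

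Take $\ell=\ln(dT\Lambda/\delta)\ge2$ and $p=1-1/\ell$. Then $\sum_{s=1}^Ts^{-p}\le\ell T^{1/\ell}\le e\ell$, so $\mathbb EZ^p\le ed\Lambda\ell^2$. With probability at least $1-\delta$ we therefore have $Z\le Y^{1/p}$, where $Y=ed\Lambda\ell^2/\delta$. Since $\ln Y\le3\ell$ and $1/p\le1+2/\ell$, this gives $Z\le e^6Y$. Substituting in (14) completes the proof. ∎

## E Proof of Theorem 2

On the test problem, the term $-\alpha_tg^t$ in each coordinate equals $b_te_u$, where $b_t$ is $\mathcal F_t$-measurable and $|b_t|\le1$. The initial error is $d/n$.

**Part (a).** This part does not use Assumption 1. Let $\tilde x^t,\tilde y^t,\tilde b_t$ be the expectations of $x^t,y^t,b_t$, averaged over the coordinates. They satisfy (2) with $A,B$ in place of $A_t,B_t$. Put $\mu_t=\sum_{s<t}\tilde b_s$ and $Y^t=\sum_{s<t}\tilde y^s$. Summing (2) over time gives
$$Y^{t+1}=BY^t-\tilde x^t+\mu_te_u,\qquad\pi^T\tilde x^t=\epsilon\pi^TY^t+\mu_t\pi_u.$$
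Eliminating $Y^t$,
$$\pi^T\tilde x^t+\epsilon\sum_{s<t}\pi^TB^{t-1-s}\tilde x^s=\mu_t\pi_u+\epsilon\sum_{s<t}\mu_s\,\pi^TB^{t-1-s}e_u.\tag{15}$$
Since $e_u\le nv$ entrywise, $\pi^TB^re_u\le n\kappa$ for all $r\ge0$. Also $|\mu_s|\le s$. So for $t\le T$ the right side of (15) is at most $n\kappa t^2\le1/2$.

Let $\Delta_t=\frac nd\,\mathbb E\max_i(f(\mathbf x_i^t)-f^*)$. Then $\tilde x^t\ge(1-\Delta_t)\mathbf 1$. Put $c_0=1$, $c_{r+1}=\epsilon\pi^TB^r\mathbf 1$ and $G_t=\sum_{r\le t}c_r\ge1$. By (15),
$$\sum_{s\le t}c_{t-s}\Delta_s\ge G_t-\tfrac12\ge\tfrac12G_t.$$
Summing over $t<T$ gives $G_{T-1}\sum_{s<T}\Delta_s\ge\frac T4G_{\lfloor T/2\rfloor}$. In the stated range of $T$,
$$G_{T-1}-G_{\lfloor T/2\rfloor}\le n\kappa T+n\sum_{r\ge\lfloor T/2\rfloor}2^{-\lfloor r/\tau\rfloor}\le1.$$
Thus $G_{T-1}\le2G_{\lfloor T/2\rfloor}$, and $\frac1T\sum_{s<T}\Delta_s\ge1/8$, as required.

**Part (b).** Choose $u,w$ with $\mathrm{dist}(u,w)=R$. We first show that the recursion without subgradients, started at $(e_u,0)$, satisfies
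$$\mathbb E|x_w^t|\le(1+t)\beta^{R-1}.\tag{16}$$
After subtracting the fixed vector $(\mathbf 1/n,0)$, Lemma 4 with $p=1$ gives $\mathbb E\|x^t\|_\infty+\mathbb E\|y^t\|_1\le P$ for all $t$. Absolute values and inequalities of vectors below are entrywise.

Let $\phi_i=\beta^{\mathrm{dist}(u,i)}$. Then $e_u\le\phi$ and $\epsilon^{10n}\mathbf 1\le\phi$, and Lemma 2 gives $K\phi\le n\beta^{-1}\phi$. Let $\lambda<\infty$ be the least number such that $\mathbb E|y^t|\le\lambda\phi$ for all $t$. In (4), each matrix product is independent of the vector it multiplies. Hence
$$\mathbb E|x^t|\le Ke_u+\epsilon t\lambda K\phi.\tag{17}$$

We claim that, for all $t$,
$$\mathbb E|x^{t+1}-x^t|\le P\beta^{-1}(1+\epsilon\lambda)\phi.\tag{18}$$
For $t<H$ this follows from (17). For $t\ge H$, expand both $x^{t+1}$ and $x^t$ from time $t-H$ using (4). The term $(A_t-I)A_{t-1:t-H}\,x^{t-H}$ has expected norm at most $P\epsilon^{10n}$ by Lemma 1. The remaining terms contribute at most $P\epsilon\lambda K\phi$. This proves (18).

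Next, with $t_0=\max\{0,t-H\}$,
$$y^t=B_{t-1:t_0}\,y^{t_0}-\sum_{s=t_0}^{t-1}B_{t-1:s+1}(x^{s+1}-x^s).$$
The first term vanishes if $t_0=0$. Otherwise its expected absolute value is at most $B^H\mathbb E|y^{t_0}|\le P(Ke_u+\epsilon^{10n}\mathbf 1)$. Using independence and (18) for the sum, we obtain
$$\lambda\le P\beta^{-2}(1+\epsilon\lambda).$$
Since $\epsilon\beta^{-2}=\epsilon^{1/5}$, this implies $\lambda\le P\beta^{-2}$. Entry $w$ of (17) now gives (16).

On the test problem, each input $b_se_u$ is independent of the later matrices. By linearity and (16), every coordinate satisfies
$$\mathbb E|x_w^t|\le\sum_{s<t}(t-s)\beta^{R-1}\le T^2\beta^{R-1}\le\tfrac1{16}\qquad(t<T).$$
By Markov's inequality, with probability at least $7/8$ the average of $|x_{wm}^t|$ over $t<T$ and $m\le d$ is at most $1/2$. On this event $\mathrm{Err}(T)\ge d/(2n)$. ∎

## F Proofs for the examples

**Proof of Corollary 1.** Both mean walks leave each node with probability at least $q/2$ and then jump to a uniformly chosen neighbor. Equality holds at node $0$ for the forward walk and at node $2r$ for the backward walk. The reflection $j\mapsto2r-j$ exchanges the two jump chains. We use only these facts, so it suffices to treat the forward walk.

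*Overlap.* An excursion of the jump chain from $0$ reaches $r$ with probability $2^{1-r}$. Given that it does, it visits $r$ twice and enters $\{r+1,\dots,2r\}$ once in expectation. Each entry leads to at most $r$ expected visits to any given node of that set. The expected holding time is largest at $0$, so
$$v_j/v_0\le r2^{1-r}\qquad(j\ge r).\tag{19}$$
With the reflected bound for $\pi$, this gives $\kappa\le\max_{j\ge r}v_j+\max_{j<r}\pi_j\le4r2^{-r}$.

*Mixing.* A passage through the right half takes at most $r+1$ jumps and ends at $r$ with probability $1/r$. From $1,\dots,r$, each jump goes to $0$ with probability $1/2$. So the expected time to hit $0$ from any node is at most some integer $t_*=O(r^2/q)$.

Since $[B^t]_{j0}\le v_j/v_0$, a walk started at $0$ is beyond $r$ at any given time with probability at most $r^22^{1-r}\le1/4$. From any start, the walk is therefore in $\{0,\dots,r\}$ at time $4t_*$ with probability at least $1/2$. It is at $0$ one step later with probability at least $q/8$. Hence $\tau=O(r^2/q^2)$.

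*Relay diameter.* For every $j$ we have $K_{0j}\ge v_0\ge1/(1+t_*)$, so $j\Rightarrow0$. From $r$, the forward walk first jumps to $r+1$ with probability $1/2$, and then reaches $2r$ after $r$ jumps in total. So it visits $2r$ within $4r/q$ steps with probability at least $1/4$. Thus $K_{2r,r}\ge q/(16r)$ and $r\Rightarrow2r$. Reflection gives $0\Rightarrow r$ and $2r\Rightarrow i$ for every $i$. Any two nodes are therefore joined by
$$j\Rightarrow0\Rightarrow r\Rightarrow2r\Rightarrow i.$$

Part (a) now follows from Theorem 2(a). For part (b), $1/q$ and $1/(1-q)$ are at most $d$, so $N=O(n^2d^2)$ and $\Lambda\le N^{20C_0}$. ∎

**The second example.** From every node, the forward walk moves to $0$ and the backward walk moves to $n-1$ with probability at least $q/n$. So $\tau=O(n/q)$.

Let $i>j$. The forward walk from $j$ can first reach $i$ only by visiting $j,j+1,\dots,i$ in consecutive jumps. Each attempt succeeds with probability at most $2^{1-(i-j)}$, and the same holds for the backward walk from $i$ to $j$. By (6), $K_{ij}\le H2^{1-(i-j)}+\epsilon^{10n}$. A relay arc therefore advances by $O(\ln(1/\epsilon))$ nodes, and $R=\Omega(n/\ln(1/\epsilon))$. ∎

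## References

[1] Y. Chen, A. Hashemi, H. Vikalo. Decentralized optimization on time-varying directed graphs under communication constraints. arXiv:2005.13189, 2020.

[2] K. Cai, H. Ishii. Average consensus on general strongly connected digraphs. *Automatica* 48, 2012.

[3] C. Xi, Q. Wu, U. A. Khan. On the distributed optimization over directed networks. *Neurocomputing* 267, 2017.

[4] Y. Chen, A. Hashemi, H. Vikalo. Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs. arXiv:2101.09583, 2021.

[5] Z. Song, L. Shi, S. Pu, M. Yan. Compressed gradient tracking for decentralized optimization over general directed networks. arXiv:2106.07243, 2021.

[6] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

[7] L. Liang, G. Luo, K. Yuan. On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075, 2025.

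[8] F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

[9] F. Fagnani, S. Zampieri. Randomized consensus algorithms over large scale networks. *IEEE J. Sel. Areas Commun.* 26, 2008.

[10] J. Wang, N. Elia. Distributed averaging under constraints on information exchange: emergence of Lévy flights. *IEEE Trans. Automat. Control* 57, 2012.

[11] R. C. Lewontin, D. Cohen. On population growth in a randomly varying environment. *Proc. Natl. Acad. Sci. USA* 62, 1969.

[12] L. Arnold, H. Crauel, V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21, 1983.

[13] L. Moreau. Time-dependent unidirectional communication in multi-agent systems. arXiv:math/0306426, 2003.

[14] L. Liang, X. Huang, R. Xin, K. Yuan. Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928, 2023.

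[15] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.
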